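# A Curse of Dimensionality for Asynchronous Pairwise Equalizing on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper bounds how slowly the gossip algorithm *Pairwise Equalizing* (PE) can converge on unconstrained quadratic problems. Time is counted in *rounds*, i.e., stretches of iterations, of any length, whose gossiping pairs connect the network. For $N$ nodes, $n$ variables, and Hessians between $I$ and $\kappa I$, we show that every round removes at least a fraction $1/(2N^3(\kappa N)^{3n})$ of the Lyapunov function. Conversely, there is an absolute constant $C$ such that, whenever $n\ge2$, $\kappa\ge n^C$, and $N\ge n^C\ln\kappa$, some problem and periodic gossiping pattern on a star remove at most a fraction $(\kappa N)^{-n/C}$ per round. In this range the worst-case number of rounds is therefore $(\kappa N)^{\Theta(n)}$, and no bound polynomial in $N$, $n$, and $\kappa$ exists. The lower bound also applies to PE with identical, strictly feasible inequality constraints.**

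## I. Introduction

Estimation tasks in networks often require $N$ nodes to solve

$$\min_{x\in\Omega}\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is known only to node $i$ and $\Omega\subset\mathbb R^n$ is known to all. Nikookhoy, Lu, and Tang [1], extending [2], address (1) with *Pairwise Equalizing* (PE). Their convergence theorem asks only that the pairs that gossip infinitely often form a connected graph. Equivalently, time can be cut into infinitely many *rounds*, each of which connects the network. A rate under this hypothesis should therefore count rounds, without restricting their length.

Earlier quantitative results fall into two groups. The first concerns networks. For averaging, Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [3] show that $O(N^2)$ rounds reduce the error by a constant factor, however long the rounds are. Their proof sorts the nodes by value, which is unavailable for general matrix weights. Closest to this paper, Lu and Tang [4] prove exponential convergence, with a rate bound, for a generalization of quadratic PE under uniform connectivity. Rates for related dual methods appear in [5], [6].

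The second group concerns products of orthogonal projections in arbitrary order, of which quadratic PE is an instance. It includes bounds on the displacement in terms of the dissipated energy [7], summability of the steps [8], and Paszkiewicz's divergent product in infinite dimension [9], which turns a vector with little loss by many small projections. We borrow that principle. The construction in [9], however, chooses its subspaces freely, whereas each subspace of PE forces two nodes to agree in every coordinate.

In this paper, we show that the dimension governs the worst case. On unconstrained quadratic problems with condition number $\kappa$, PE needs $(\kappa N)^{\Theta(n)}$ rounds, provided that $\kappa$ and $N/\ln\kappa$ exceed a fixed power of $n$. The lower bound holds on a star, where round-robin polling needs only $O(\kappa N^2)$ rounds. The slowdown is thus caused by additional gossips, none of which increases the Lyapunov function. To the best of our knowledge, neither a superpolynomial lower bound nor a length-independent upper bound polynomial in $N$ and $\kappa$ for fixed $n\ge2$ has been published.

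Section II formulates the problem, Section III constructs gossiping patterns that dissipate very little, Section IV proves the two bounds, and Section V concludes. We write $|x|$ for the Euclidean norm, $|x|_H^2=x^THx$, and $e_1,\dots,e_n$ for the standard basis. For $n\ge2$, $O^*(y)$ denotes a quantity of norm at most $n^{A}y$, where $A$ is an absolute constant independent of all other parameters.

## II. Problem Formulation

Consider a set $\mathcal V$ of $N\ge2$ nodes, and suppose the following holds:

**Assumption 1.** $\Omega=\mathbb R^n$ and $f_i(x)=\frac12|x-x_i^*|_{H_i}^2$, where $H_i$ is symmetric and $I\preceq H_i\preceq\kappa I$.

PE then starts from $x_i(0)=x_i^*$. At iteration $k$, a pair $u(k)=\{a,b\}$ performs

$$x_a,\ x_b\leftarrow(H_a+H_b)^{-1}(H_ax_a+H_bx_b),\tag{2}$$

while the other nodes stay idle. The sum $\sum_iH_ix_i$ is conserved, so the minimizer of (1) is $x^*=(\sum_iH_i)^{-1}\sum_iH_ix_i(k)$ for every $k$. The Lyapunov function of [1] becomes

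$$V(k)=\tfrac12\sum_i|x_i(k)-x^*|_{H_i}^2 .$$

Equip configurations $X=(x_i)$ with the inner product $\langle X,Y\rangle=\sum_ix_i^TH_iy_i$ and its norm $\|\cdot\|$. Then (2) is the orthogonal projection onto $\{x_a=x_b\}$. Hence

$$V(k-1)-V(k)=\tfrac12\|X(k)-X(k-1)\|^2\ge\tfrac14|x_a(k-1)-x_b(k-1)|^2.\tag{3}$$

**Definition 1.** The *graph* of an interval $[k_0,k_1]$ has vertex set $\mathcal V$ and edges $u(k)$, $k_0<k\le k_1$. The interval is a *round* if its graph is connected. The *round complexity* $T(N,n,\kappa)$ is the least $T\ge1$ such that $V(k_1)\le(1-1/T)V(k_0)$ for every round and every problem satisfying Assumption 1.

*Remark 1.* We have $T(2,n,\kappa)=1$. Also, $T(N,n,1)\le4N^2$, by [3, Lemma 5] applied to each coordinate. Growth with $n$ therefore requires lower bounds on both $N$ and $\kappa$.

The goal is to determine $\log T$ up to a constant factor.

## III. Nearly Lossless Gossiping

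In this section, $n\ge2$, the $H_i$ are arbitrary positive definite matrices, and every gossip involves a distinguished node, the *hub*.

We call $H_i$ the *mass* of node $i$, $x_i$ its *position*, $H_ix_i$ its *momentum*, and $\|X\|^2$ the *energy*. The *center* of a set of nodes is the inverse of its total mass times its total momentum. To *equalize* the set is to move all its nodes to its center. A *body* is a set of nodes at a common position.

Let $\mathcal W$ be the closed convex hull of all finite products of gossips, including the identity. Write $X\to Y$ if $Y\in\mathcal WX$. The convex combinations will be removed in Section IV.

**Lemma 1.**

1. *The relation $\to$ is transitive. It is preserved by adding idle nodes, by translating or scaling all positions, and by invertible changes of variables $x\mapsto Lx$, $H_i\mapsto L^{-T}H_iL^{-1}$.*
2. *Equalizing a set that contains the hub is an element of $\mathcal W$.*
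3. *A relation $X\to Y$ remains true if a node other than the hub is replaced by a body of the same total mass.*

*Proof.* The set $\mathcal W$ is a compact convex semigroup of nonexpansive linear maps that fix constant configurations, and (2) commutes with changes of variables. This gives 1. The powers of a finite product of orthogonal projections converge to the projection onto the intersection of their ranges [10], which gives 2. For 3, replace each gossip of the node by the equalization of the body together with the hub. ∎

Fix

$$\mu=\frac1{n(2n+4)},\qquad\rho=\frac{\sqrt\mu}{30}.$$

Consider a set of nodes that contains the hub and has total mass $H$. Give it a *shape* $(y_i)$, i.e., a configuration with momentum $0$ and energy $1$. Let $[c,\lambda]$ denote the configuration $x_i=c+\lambda y_i$, which has center $c$ and *size* $\lambda\ge0$. Mixing the identity with the equalization of the set gives $[c,\lambda]\to[c,\lambda']$ for $0\le\lambda'\le\lambda$. We call this *shrinking*.

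**Definition 2.** Let $0<\varphi\le1/100$. The set is a *$\varphi$-engine* if, for an additional node (the *load*) of any mass $G\succ0$,

$$([c,\lambda],p)\to([c',\lambda'],p')$$

whenever the two configurations have the same momentum, the energy drops by at least $\varphi\lambda^2$, and

$$|p-c|_H\le\rho\lambda,\qquad|p'-c'|_H\le\rho\lambda.\tag{4}$$

Relative to the common center, the energy of $([c,\lambda],p)$ is $\lambda^2+|p-c|^2_{(H^{-1}+G^{-1})^{-1}}$. Under (4), the second term lies in $[0,\rho^2\lambda^2]$ both before and after. Thus any $c',p'$ that conserve momentum and satisfy (4) can be reached with a loss of exactly $\varphi\lambda^2$, and then $\lambda/2\le\lambda'\le\sqrt2\lambda$. We call this a *move*.

A *transfer* of momentum $J$ consists of two moves: the engine takes $J$ from one body and gives it to another, so that its center returns to $c$. A transfer loses at most $3\varphi\lambda^2$. It is legal if

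$$|J|_{H^{-1}}\le\rho\lambda/4\quad\text{and}\quad|x-c|_H\le\rho\lambda/4\tag{5}$$

for the initial and final positions $x$ of both bodies.

All our engines are built on the following *frame*. Let $\Pi=\operatorname{span}(e_1,e_2)$, and let $P$ be the orthogonal projector onto $\Pi$. Let $z_1,z_2,z_3\in\Pi$ be unit vectors with zero sum. Let $R_j$ be the matrix that swaps coordinates $1$ and $j$, with $R_1=I$. The frame consists of $2n+4$ bodies, of total mass $I/n$:

- a *hand* of mass $\mu I$, at a position $q$;
- three *anchors* of mass $\mu I$, at $q+\sigma z_1$, $q+\sigma z_2$, $q+\sigma z_3$;
- for each $j\le n$, two *levers* of masses $\mu(I\pm R_j/2)$, at $q\pm t_je_1$.

The frame may carry an engine, called the *walker*, of mass $H\preceq I$ and in state $[q,\ell\sigma]$, where $\ell^2\le\mu$. If it does not, we set $H=0$ and $\ell=0$, and the hub belongs to the hand. Put

$$H'=H+I/n,\qquad w=\mu H'^{-1}t,\qquad\theta=3\mu+\ell^2 .$$

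The $j$th pair of levers has momentum $\mu t_je_j$ relative to $q$, so the whole system has center $q+w$. Thus the hand can be offset from the center in any direction, although all frame bodies lie in the plane $q+\Pi$. The configurations with $w=0$ are the states $[q,\sqrt\theta\sigma]$ of a single shape.

Now attach a load of mass $G$ to the hand, with $G=0$ meaning no load, and place the common center at the origin. Then $q=-(H'+G)^{-1}H'w$, and the energy is

$$\theta\sigma^2+Q(w),\qquad0\le Q(w)=2\mu|t|^2-|q|^2_{H'+G}\le2\mu|t|^2.\tag{6}$$

A *leg of rate $\varepsilon\le\mu/100$* is a curve $X(s)$, $0\le s\le1$, of such configurations along which $G$ and the momentum are constant, $t$ is affine in $s$, $|t|\le1/10$, $\sigma\in[0.9,1.1]$, and the energy has derivative $-\varepsilon$. Legs are smooth. By (6) and the identity $Gq=-H'(q+w)$, the derivatives of $\sigma$ and of the positions and momenta of the bodies are $O^*(1)$, uniformly in $G$.

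**Lemma 2.** *Let $0<\varphi\le1/100$. If $X(0)\to X(1)$ for every leg of rate $\mu\varphi$, then the frame, with its walker if present, is a $\varphi$-engine.*

*Proof.* Take data as in Definition 2, scaled so that $\lambda=\sqrt\theta$, i.e., $\sigma=1$. Since $H'\preceq2I$ and $\theta\le4\mu$, the bound $|w|_{H'}\le\rho\lambda$ implies $|t|\le2\sqrt2/30<1/10$.

Use three legs. First take $w$ from $0$ to $c-p$ without the load, which brings the hand to $p$. Next take $w$ to $c'-p'$ with the load attached. By conservation of momentum, the center is now $c'$ and the load is at $p'$. Finally take $w$ to $0$ without the load.

By (6), $\theta\sigma^2$ varies by at most $\mu/50+\mu/100\le\theta/100$ on each leg, so $\sigma$ stays in range. The total loss is $3\mu\varphi\le\varphi\lambda^2$. Hence the final size is at least $\lambda'$, and shrinking completes the proof. ∎

To follow a leg, we route momentum along *bars*. These are the ordered pairs $(a,b)$ in which $b$ is anchor 1 or 2 and $a$ is any frame body other than those two, together with the pair (anchor 2, anchor 1). Let $m=O(n)$ be their number. Along a leg, $r_{ab}=x_a-x_b$ lies in $\Pi$ and satisfies $1/2\le|r_{ab}|\le2$. The next lemma adapts the usual resolution of forces in a rigid planar framework.

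**Lemma 3.** *At any point of a leg, assign vectors $F_i\in\mathbb R^n$ with $\sum_iF_i=0$ to the frame bodies. There are vectors $J_{ab}=O^*(\max_i|F_i|)$ such that sending $J_{ab}$ from $a$ to $b$ along every bar gives body $i$ the net amount $F_i$, and*

$$J_{ab}^Tr_{ab}=\omega:=-\frac1m\sum_iF_i^Tx_i\quad\text{for every bar.}$$

*Proof.* Label the two anchors $1$ and $2$. For any other body $a$, the vectors $r_{a1},r_{a2}$ form a basis of $\Pi$ whose determinant is bounded away from zero by an absolute constant. Choose $J_{a1}\in\Pi$ with

$$J_{a1}^Tr_{a1}=\omega,\qquad J_{a1}^Tr_{a2}=-F_a^Tr_{a2}-\omega,$$

and put $J_{a2}=-F_a-J_{a1}$. Choose $J_{21}$ to balance body 2. Body 1 then balances because $\sum_iF_i=0$. The identity $\sum J_{ab}^Tr_{ab}=-\sum_iF_i^Tx_i$ gives $J_{21}^Tr_{21}=\omega$. The size bound follows because $\sum_iF_i^Tx_i=\sum_iF_i^T(x_i-q)$. ∎

The first engine uses polynomial resources to achieve a polynomially small loss:

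**Proposition 1.** *There is an absolute constant $C_0$ such that, for $0<\varphi\le1/100$ and $\eta=\varphi n^{-C_0}$, there is a $\varphi$-engine of mass $I/n$ with $O^*(\eta^{-3})$ nodes, each of mass at least $\eta^{10}I$.*

*Proof.* Use a frame without a walker, and give the hub mass $\eta^{10}I$. Let $d$ range over an $\eta^3$-net of the unit circle of $\Pi$. For each $d$, let $v$ range over an orthonormal basis of $d^\perp\subset\mathbb R^n$ and its negatives. For each pair $(d,v)$, every frame body contains a *shuttle* node of mass

$$S=\eta^5\big[(v+\eta d)(v+\eta d)^T+\eta^3I\big].$$

These masses total $O^*(\eta^2)$. One further node in each body supplies the rest of its mass.

Fix a point of a leg of rate $\mu\varphi$, counting the load as part of the hand. For a bar $(a,b)$, let $d_{ab}$ be a net point within $\eta^3$ of $r_{ab}/|r_{ab}|$, and select a shuttle $(d_{ab},v)$ of $a$. Perform three equalizations: of the shuttle, $b$, and the hub; then of all of $a$ and the hub; and then of the hand. Afterwards each frame body again occupies a single position. Body $b$ has gained the momentum

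$$H_b(H_b+S+\eta^{10}I)^{-1}\big(Sr_{ab}+\eta^{10}(q-x_b)\big)=\eta^6|r_{ab}|\big(v+\eta d_{ab}+O^*(\eta^2)\big).$$

This comes from $a$, apart from an amount $O(\eta^{10})$ exchanged with the hand through the hub. Let $g$ be the list of momentum changes divided by $\eta^6|r_{ab}|$. Up to an error $O^*(\eta^2)$, $g$ sends $v+\eta d_{ab}$ along the bar.

Let $F$ list the derivatives of the momenta along the leg. Lemma 3 represents $F$ by vectors $J_{ab}=O^*(1)$ with $\omega=\mu\varphi/(2m)$. For large $C_0$, it follows that $J_{ab}^Td_{ab}\ge\omega/3$. We claim that, for some $\Lambda=O^*(\eta^{-2})$ and every $\xi=(\xi_i)$,

$$\xi^TF\le\Lambda\max\{0,\ \max_g\xi^Tg\}.\tag{7}$$

Both sides are unchanged when a constant is added to all $\xi_i$, and both are positively homogeneous. We may therefore assume that $\xi_1=0$ and that the largest of the vectors $\xi_{ab}=\xi_b-\xi_a$ has norm $1$.

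If some $\xi^Tg\ge\eta^2$, then (7) holds because $\xi^TF=O^*(1)$. Otherwise, using both signs of $v$,

$$|\xi_{ab}^Tv|+\eta\,\xi_{ab}^Td_{ab}\le O^*(\eta^2)$$

for all bars and all $v$. Hence $|\xi_{ab}^Tv|\le2\eta$ and $\xi_{ab}^Td_{ab}\le O^*(\eta)$. On a bar with $|\xi_{ab}|=1$, this forces $\xi_{ab}^Td_{ab}\le-1/2$. Consequently,

$$\xi^TF=\sum\xi_{ab}^TJ_{ab}\le-\omega/6+O^*(\eta)<0$$

for large $C_0$, which proves (7).

By separation, $F/\Lambda$ lies in the convex hull of $0$ and the $g$'s. Thus, for all small $\tau$, uniformly in $s$, some $W_s\in\mathcal W$ satisfies

$$W_sX(s)=X(s)+\tau\dot X(s)=X(s+\tau)+O(\tau^2).$$

The $W_s$ are nonexpansive, so a product of $1/\tau$ of them maps $X(0)$ to $X(1)+O(\tau)$. Since $\mathcal W$ is compact, $X(0)\to X(1)$, and Lemma 2 applies. ∎

Next, we improve an engine while adding significant mass in only two directions. A walker of size $\lambda$ handles momentum proportional to $\lambda$ at a loss proportional to $\lambda^2$, so it is more efficient when small. We let it be small while it fills and empties certain nodes, called buckets, and large only while it carries them.

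Let $C_1$ be a sufficiently large absolute integer, and set

$$\delta=n^{-C_1},\quad h=\delta^{10},\quad\tau=\delta^{17},\quad\ell=100h/\rho,\quad H=h^2P+(I-P).\tag{8}$$

Divide each frame body into the following nodes:

- a *spring* of mass $(\ell/\delta)^2I$;
- a *bucket* of mass $h(I-dd^T)+h^2dd^T$ for each $d$ in a $\delta^6$-net of the unit circle of $\Pi$;
- a *core* with the remaining mass.

The spring and buckets form the body's *kit*. A kit has mass $O^*(\delta^4)$, so every core has mass at least $\mu I/4$. A load is treated as part of the core of the hand.

The following procedure sends a momentum $j\in\Pi$, orthogonal to a net point $d$, from the core of $a$ to the core of $b$. It uses the bucket of $a$ with direction $d$. The points $x_a,x_b,q$ are fixed reference positions of the frame.

**Algorithm 1** (Delivery along a bar $(a,b)$).

*Operation:*

1) By a move with the core of $a$, bring the walker's center to $x_a$.
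2) Pump $j$ from the core of $a$ to the bucket.
3) Transfer $-h^2|r_{ab}|d$ from the core of $a$ to the bucket, which shifts the bucket by $-|r_{ab}|d$.
4) By a move with the core of $a$, bring the walker's center to $x_b$.
5) Pump $j$ from the bucket to the core of $b$.
6) Reverse the transfer of Step 3. By a move with the core of $a$, return the walker's center to $q$.

*Pumping at body $i$, starting from walker size $\lambda_0$:*

- P1) Transfer $(\ell/\delta)\sqrt{\lambda_0^2-\delta^2\ell^2}\,e_1$ from the core of $i$ to its spring.
- P2) Transfer $j$ between that core and the bucket.
- P3) Return the momentum of P1 from the spring to the core.

Each of P1–P3 uses the fewest equal portions of norm at most $\delta h^2$. ■

**Proposition 2.** *Let $\varphi\le\delta^5$. A $\varphi$-engine with the mass $H$ in (8) can be extended to a $(\varphi/n)$-engine of mass $H+I/n$ by adding $O^*(\delta^{-6})$ nodes, each of mass at least $h^2I$.*

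*Proof.* Use the given engine as the walker. By Lemma 2, and since $1/\tau$ is an integer, it suffices to prove $X(s)\to X(s+\tau)$ along a leg of rate $\mu\varphi/n$. Let $x_i$ and $q$ be the positions in $X(s)$.

*The schedule.* Let $F_i=O^*(\tau)$ be the required momentum increments, with the walker and the load counted in the hand. The energy change is

$$-\mu\varphi\tau/n=2\sum_iF_i^Tx_i+O^*(\tau^2+h^2\tau),$$

so $\sum_iF_i^Tx_i=O^*(\delta^{22})$. Take $J_{ab}=O^*(\tau)$ from Lemma 3, and choose a net point $d_{ab}$ within $\delta^6$ of $r_{ab}/|r_{ab}|$. Then $J_{ab}^Td_{ab}=O^*(\delta^{22})$.

Let $j_{ab}$ be the component of $PJ_{ab}$ orthogonal to $d_{ab}$. Deliver the $j_{ab}$ one after another by Algorithm 1. Each delivery restores all springs, all buckets, and the walker's center. Then make one *correcting move* with each core and each kit, placing it at its position in $X(s+\tau)$. By conservation of momentum, the walker's center also ends at its target.

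*The loss.* We show, by induction over the moves, that all moves are legal, that the walker's size satisfies $\lambda\le2\ell$ throughout, and that $\lambda\le2\delta\ell$ during P2. There are $O^*(\delta^{-4})$ moves in the P2 stages and $O^*(\delta^{-2})$ other moves. Under the induction hypothesis, the loss accumulated so far is therefore

$$O^*(\delta^{-4}\varphi\delta^2h^2+\delta^{-2}\varphi h^2)=O^*(\varphi\delta^{18})=O^*(\delta^{23}).\tag{9}$$

To track $\lambda$, regard the walker's center as one more body, of mass $H$. Suppose bodies of masses $M_\nu$ at positions $p_\nu$ receive momenta $\pi_\nu$ with zero sum. Then $\lambda^2$ decreases by the loss plus

$$\sum_\nu\big(2\pi_\nu^Tp_\nu+|\pi_\nu|^2_{M_\nu^{-1}}\big),\tag{10}$$

where the origin is arbitrary. Each core has at all times received only $O^*(\tau)$, and so stays within $O^*(\tau)$ of its reference position. During deliveries, springs and buckets stay in $q+\Pi$.

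*Outside the pumps.* Evaluate (10) from $X(s)$ to the start of any step of Algorithm 1. The exchange between the walker and the core of $a$ contributes at most $5h^2$ in absolute value. The active bucket starts at the same point as its core, so it contributes at most $4h^2+O^*(\tau^2/h)$. A delivered momentum contributes $-2j_{ab}^Tr_{ab}=O^*(\delta^{23})$. The quadratic terms of the cores are $O^*(\tau^2)$.

The total is at most $10h^2$ in absolute value. With (9), this gives $0.8\ell\le\lambda\le1.2\ell$, so $\rho\lambda/4\ge20h$. In Steps 1, 3, 4, and 6, all relevant $H$-distances are at most $3h$, and the transferred momentum has $H^{-1}$-norm at most $2h$. These steps are legal by (4) and (5).

*Inside a pump at $i$.* Initially the spring and the walker's center are at $x_i$. The bucket stays within $O^*(\delta^6+\tau/h)=O^*(\delta^6)$ of $x_i$, and the spring stays within $1.2\delta$ of $x_i$. Hence all three participating bodies stay within $H$-distance $2\delta h$ of $x_i$.

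Apply (10) from the start of the pump, with origin $x_i$. The core and the bucket contribute $O^*(\tau\delta^6+\tau^2/h)=O^*(\delta^{23})$. If the spring holds a fraction $\alpha\in[0,1]$ of the momentum in P1, then, between transfers,

$$\lambda^2=\lambda_0^2-\alpha^2(\lambda_0^2-\delta^2\ell^2)+O^*(\delta^{23}).$$

Since $\delta^2\ell^2\ge\delta^{22}$, we obtain $0.9\delta\ell\le\lambda\le1.3\ell$, with $\lambda\le1.1\delta\ell$ in P2. Within a transfer, $\lambda$ grows by at most a factor $\sqrt2$, so the claimed size bounds hold. Moreover, $\rho\lambda/4\ge22\delta h$, while each portion lies in $\Pi$ and has $H^{-1}$-norm at most $\delta h$. Thus (5) holds.

*The correcting moves.* A kit needs momentum $O^*(\delta^4\tau)=O^*(\delta^{21})$. The walker needs $H$ times a displacement $O^*(\tau)$. Each undelivered vector $J_{ab}-j_{ab}$ has a component $O^*(\delta^{22})$ in $\Pi$ and a component $O^*(\tau)$ in $\Pi^\perp$.

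Every correction is therefore $O^*(\delta^{21})$ in $\Pi$ and $O^*(\tau)$ in $\Pi^\perp$, and has $H^{-1}$-norm $O^*(\delta h)$. So the walker's center stays within $H$-distance $O^*(\delta h)$ of $q$. By (10) with origin $q$, $\lambda^2$ changes by only $O^*(\delta^{21})$. These moves are legal as well, which completes the induction.

Finally, (9) bounds the total loss by $O^*(\delta\varphi\tau)$, which is at most $\mu\varphi\tau/n$ for large $C_1$. The walker thus ends at least as large as $X(s+\tau)$ requires, and shrinking gives $X(s+\tau)$ exactly. ∎

Changing the plane from one extension to the next multiplies the gains while spreading the added mass over the coordinates. Put

$$\Gamma=\Big(1+\frac1{nh^2}\Big)^2\Big(1+\frac1n\Big)^{n-2},$$

so that $2\le\Gamma\le n^{O(1)}$.

**Proposition 3.** *There is an absolute constant $C_2$ with the following property. For all positive integers $K_1,K_2$, there are a $\delta^5n^{-n(K_1+K_2)}$-engine and a body of the same total mass that together have at most $n^{C_2}(K_1+\Gamma^{K_2})$ nodes. All eigenvalues of the masses of these nodes lie within a factor $n^{C_2}\Gamma^{K_1}$ of one another.*

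*Proof.* Start from Proposition 1 with $\varphi=\delta^5$. Suppose the current engine has diagonal mass $M$. For any coordinate plane, a permutation and scaling of the coordinates turn that plane into $\Pi$ and $M$ into $H$. Apply Proposition 2 and undo the change of variables. Two diagonal entries of $M$ are multiplied by $1+1/(nh^2)$, and the others by $1+1/n$. Each new node has mass at least $h^2M$.

A *sweep* does this for the $n$ coordinate pairs $(1,2),(2,3),\dots,(n,1)$. It multiplies the total mass by $\Gamma$, divides $\varphi$ by $n^n$, and adds $n^{O(1)}$ nodes. Perform sweeps $i=0,\dots,K_1+K_2-1$. The nodes added in sweep $i$ have masses between $h^2\Gamma^iI/n$ and $\Gamma^{i+1}I/n$.

By Lemma 1, we may split each node added in sweep $i$ into $\lceil\Gamma^{i-K_1}\rceil$ equal nodes. Form the additional body from $\lceil\Gamma^{K_2}\rceil$ equal nodes. All masses now lie between $n^{-O(1)}I$ and $\Gamma^{K_1+1}I$. Summing a geometric series gives the node count. ∎

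## IV. Convergence Rate Analysis

We first prove the upper bound. As in [4], [5], we follow the merging of connected components. Here each merger is charged to the growth of a determinant.

**Lemma 4.** *Suppose Assumption 1 holds, and that every pair gossiping in $[k_0,k_1]$ is at distance at most $\varepsilon$ just before it gossips. Let $U$ be a component of the graph of $[k_0,k_1]$, with $M=\sum_{i\in U}H_i$. Its center $c$ is constant on the interval, and*

$$|x_i(k)-c|_M\le\varepsilon(|U|-1)(\det M)^{3/2},\qquad i\in U,\ k_0\le k\le k_1.$$

*Proof.* The center is constant because $U$ exchanges no momentum with other nodes. We use induction on $|U|$, the case $|U|=1$ being trivial.

Fix $i$ and $k$. Shorten the interval toward $[k,k]$, one iteration at a time, until $U$ first disconnects. It splits into two components $U_1\ni i$ and $U_2$, with masses $M_1,M_2$ and centers $c_1,c_2$ on the shortened interval. The last iteration removed joins a node of $U_1$ to a node of $U_2$. Their positions $p_1,p_2$ at the adjacent endpoint of the shortened interval satisfy $|p_1-p_2|\le\varepsilon$. Since $Mc=M_1c_1+M_2c_2$,

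$$x_i(k)-c=(x_i(k)-c_1)+M^{-1}M_2\big[(c_1-p_1)+(p_1-p_2)+(p_2-c_2)\big].$$

Let $\beta\in(0,1)$ be the largest eigenvalue of $M^{-1}M_2$. For every $z$,

$$|z|_M\le(1-\beta)^{-1/2}|z|_{M_1},\qquad|M^{-1}M_2z|_M\le\min\{\beta|z|_M,\ |z|_{M_2}\}.$$

Also, $\det M_1\le(1-\beta)\det M$ and $\det M_2\le\det M$. Because $M\succeq I$, we have $|p_1-p_2|_M\le\varepsilon(\det M)^{3/2}$. The induction hypothesis for $U_1$ and $U_2$ now yields

$$|x_i(k)-c|_M\le\varepsilon(\det M)^{3/2}\big[(1+\beta)(1-\beta)(|U_1|-1)+1+(|U_2|-1)\big].$$

The bracket is at most $|U|-1$. ∎

**Theorem 1.** *Under Assumption 1, on every network and for all $N\ge2$, $n\ge1$, and $\kappa\ge1$,*

$$T(N,n,\kappa)\le2N^3(\kappa N)^{3n}.$$

*Proof.* Let $D=V(k_0)-V(k_1)$ for a round $[k_0,k_1]$. By (3), Lemma 4 applies with $U=\mathcal V$, $c=x^*$, and $\varepsilon=2\sqrt D$. Since $H_i\preceq M$ and $\det M\le(\kappa N)^n$, we obtain $V(k_0)\le2N^3(\kappa N)^{3n}D$. ∎

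The engines of Section III show that the exponent has the right order:

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\kappa\ge n^C$, and $N\ge n^C\ln\kappa$. Then there are a problem satisfying Assumption 1, with $V(0)>0$, and a gossiping pattern of some period $B$ on the $N$-node star, such that every link is used in every period and*

$$V(jB)\ge\big(1-(\kappa N)^{-n/C}\big)^jV(0),\qquad j=0,1,2,\dots$$

*In particular, $T(N,n,\kappa)=(\kappa N)^{\Theta(n)}$ in this range.*

*Proof.* Apply Proposition 3 with $K_1=\lfloor\frac12\log_\Gamma\kappa\rfloor$ and $K_2=\lfloor\frac12\log_\Gamma N\rfloor$. For large $C$, both integers are positive, the number of nodes is at most $N$, and the eigenvalue ratio is at most $\kappa$. Scale all masses so that they lie between $I$ and $\kappa I$, and renormalize the shape. Since $K_1+K_2\ge\frac14\log_\Gamma(\kappa N)$ and $\Gamma\le n^{O(1)}$, the engine has

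$$\varphi\le\delta^5\gamma,\qquad\gamma:=(\kappa N)^{-n/C}.$$

Let $M$ be the mass of the engine. Let $X$ have the engine in state $[0,1]$ and the additional body at $0$. A move takes their centers to $v$ and $-v$, where $|v|_M=\rho/2$. The resulting configuration $Y$ satisfies

$$X\to Y,\qquad\|X\|^2=1,\qquad\|Y\|^2=1-\varphi,\qquad\|X-Y\|\ge\rho/2.$$

A linear functional has the same supremum over a set as over its closed convex hull. Hence some finite product $W$ of *exact* gossips satisfies $\langle WX,Y\rangle\ge1-2\varphi$. It follows that $\|WX-Y\|^2\le3\varphi$ and

$$\|X\|^2-\|WX\|^2\le4\varphi,\qquad\|WX-X\|\ge\rho/4.\tag{11}$$

Add nodes of mass $I$ until there are $N$. Place every node that does not gossip in $W$ at the hub's initial position, and prepend to $W$ a gossip between it and the hub. These gossips leave $X$ unchanged, and $W$ now uses every link. Translate $X$ into the invariant subspace $\mathcal Z$ of configurations with zero momentum. None of these changes affects (11).

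Since $\|WX-X\|\le2\|X\|$, we have $\|X\|\ge\rho/8$. The norm $\chi$ of $W$ on $\mathcal Z$ therefore satisfies

$$\chi^2\ge1-256\varphi/\rho^2\ge1-\gamma/4.$$

Let one period consist of the gossips of $W$ followed by the same gossips in reverse order. Gossips are self-adjoint, so a period acts as $W^*W$. Choose $(x_i^*)\in\mathcal Z$ to be an eigenvector of $W^*W$ with eigenvalue $\chi^2$. Then $x^*=0$, and each period multiplies $V$ by $\chi^4\ge1-\gamma/2$. The last assertion follows from this and Theorem 1. ∎

*Remark 2.* For fixed $n$ and $\kappa=n^C$, the round complexity grows as $N^{\Theta(n)}$. For fixed $n$ and only $N=\lceil n^C\ln\kappa\rceil$ nodes, it grows as $\kappa^{\Theta(n)}$. With $N$ and $\kappa$ suitable fixed powers of $n$, it is $n^{\Theta(n)}$, which excludes every bound polynomial in $N$, $n$, and $\kappa$. The constant $C$ is large and has not been optimized, so the lower bound is informative only for large $n$.

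*Remark 3.* Suppose $\Omega$ is defined by inequality constraints as in [1], all of which hold strictly on some ball. Translating and scaling the $x_i^*$ keeps the whole run of Theorem 2 inside that ball. All multipliers then vanish, and the constrained algorithm of [1] coincides with (2). Thus the lower bound holds for every such $\Omega$. Theorem 1 is not claimed for active inequality constraints or for nonquadratic objectives.

*Remark 4.* Slow rounds are necessarily long. In a round of $B$ iterations with drop $D$, the paths of the nodes form a connected set, whose length is at most $2\sqrt{BD}$ by (3). Hence $V(k_0)\le2\kappa NBD$. In particular, round-robin polling of the star removes a fraction at least $1/(2\kappa N^2)$ of $V$ per round. Such a pattern is obtained from that of Theorem 2 just by deleting gossips.

*Remark 5.* The lower bound does not depend on exact local minimization. With a constant stepsize $\alpha\in(0,1)$, the gossip form of the dual gradient method [5] updates $x_a\leftarrow x_a-\alpha H_a^{-1}(x_a-x_b)$, and symmetrically for $b$. This map is self-adjoint and conserves momentum, and its powers converge to (2). Replacing each gossip of $W$ by sufficiently many such steps, and choosing the eigenvector afterwards, gives the same lower bound.

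## V. Conclusion

In this paper, we have shown that the worst-case round complexity of PE on unconstrained quadratic problems is $(\kappa N)^{\Theta(n)}$, provided that $n\ge2$ and that $\kappa$ and $N/\ln\kappa$ exceed a fixed power of $n$. The upper bound charges each merger of components to a determinant. The lower bound builds a nearly lossless gossiping pattern on a star, two coordinates at a time. Consequently, the convergence theorem of [1] cannot be strengthened to a round bound polynomial in $N$, $n$, and $\kappa$ without further assumptions. The sharp constant in the exponent, and the effect of active constraints on the upper bound, are not determined here.
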